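# Resource Allocation for OFDM Downlinks Without Time Sharing: Sharp Loss, Hardness, and Exact Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted sum-rate maximization is studied for an OFDM downlink with $J$ users, $K$ subcarriers, and one user per subcarrier. Greedy water-filling is known to be optimal, at cost $\mathcal O(JK)$ per slot, when fading is continuous and only the average power is limited. Three results go beyond this case: i) under an average budget and any fading law with finite mean spectral efficiencies, the loss from forbidding time sharing is at most quadratic in the largest atom of the law, with best possible constant; ii) for static channels the problem is NP-hard, even with two users; and iii) when the power per slot is also capped, and the gains are independent with spectral efficiencies of bounded density, the exact optimum is found in $\mathcal O(JK)$ expected real-number operations, plus a term independent of $K$ and polynomial in $J$, the weight ratio, and the density bound.**

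***Index Terms*—duality gap, NP-hardness, OFDM, probabilistic analysis of algorithms, resource allocation and scheduling.**

## I. Introduction

A scheduler for orthogonal frequency division multiplexing (OFDM) must choose a user and a power for every subcarrier in every slot. Wang and Giannakis [1, Theorem 1] showed that this choice is easy when the fading distribution is continuous and the power is limited only on average. Each subcarrier goes to the user with the largest net reward at a fixed power price, and time sharing gains nothing; see also [2]. The argument relies on ties having probability zero. It does not cover static or quantized channels. Nor does it cover a cap on the power of each slot, because the price then depends on the channel and can settle on a tie.

Outside this setting, the time-sharing relaxation can be solved and rounded [3], and the equal-weight problem is easy [4]. Duality gaps vanish for nonatomic models [5], [6]. Otherwise, Shapley–Folkman estimates [7], [8] bound the gap by the nonconvexity of a few subcarriers, which does not decrease with $K$. Second-order estimates exist for smooth aggregative costs [9], [10]. On the computational side, NP-hardness is known for individual power budgets and for other downlink formulations [11], [12]. For the weighted sum-rate under one total budget, Salaün *et al.* [13] gave a pseudo-polynomial algorithm for discretized powers and a fully polynomial approximation scheme. They left open whether their problem, which contains the one-user-per-subcarrier case, is NP-hard. We know of no exact method for continuous powers with a polynomial bound on its expected running time.

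This paper extends [1, Theorem 1] in both missing directions. For an average budget, Theorem 1 removes continuity and gives a sharp second-order bound on the loss of exclusive assignment. Theorem 2 shows that the static problem is NP-hard, which answers the question in [13] for one user per subcarrier. The main result, Theorem 3, retains exact optimality and expected complexity linear in $K$ under a per-slot cap. It assumes independent gains with bounded densities and counts real-number operations. The running-time bound extends to correlated Gaussian fading with covariance bounded away from singularity.

The algorithm borrows from the knapsack literature: the core of Balas and Zemel [14], the lists of Nemhauser and Ullmann [15], and the one-variable conditioning used by Beier and Vöcking for random linear knapsacks [16], [17]. Piecewise concave value functions were aggregated in [18]. The new ingredients are a price window of constant length and a count of the kinks of a nonlinear value function. The count must handle subcarriers with almost no power, whose gains barely affect the objective.

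Section II gives the model. Section III treats the average budget, and Section IV adds the cap. Section V contains examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Modeling Preliminaries

An access point serves $J$ users on $K$ subcarriers of unit bandwidth and unit noise power. User $j$ has gain $\gamma_{j,k}\ge0$ on subcarrier $k$. Two operating conditions are used.

oc-1) The gain vector $\boldsymbol\gamma$ is constant within a slot, and stationary and ergodic across slots. It is not almost surely zero, and $\mathbb E\ln(1+\gamma_{j,k})<\infty$ for all $j,k$.

oc-2) The access point knows $\boldsymbol\gamma$ at the start of each slot.

The weights $w_j>0$ are scaled so that $\max_jw_j=1$. Put $\kappa:=1/\min_jw_j$, $\delta:=1-\min_jw_j$, and $f_{j,k}(p):=w_j\ln(1+\gamma_{j,k}p)$. An *assignment* $\sigma$ maps subcarriers to users. A policy chooses $\sigma$ and powers $p_k\ge0$ as Borel functions of $\boldsymbol\gamma$. With average budget $\check P>0$ and cap $\hat P\in(0,\infty]$, the problem is

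$$R_{\rm ex}:=\sup\ \mathbb E\sum_kf_{\sigma(k),k}(p_k)\quad\text{s. to}\quad\mathbb E\sum_kp_k\le\check P,\qquad\sum_kp_k\le\hat P\ \text{ a.s.}\tag{1}$$

Let $R_{\rm ts}$ be the value when time sharing is allowed. Subcarrier $k$ then earns $\sum_j\alpha_{j,k}f_{j,k}(p_{j,k}/\alpha_{j,k})$ and uses power $\sum_jp_{j,k}$, where $\alpha_{j,k}\ge0$, $\sum_j\alpha_{j,k}\le1$, and terms with $\alpha_{j,k}=0$ earn zero.

At a price $\lambda>0$, water-filling gives a *cost* $c_{j,k}$ and a power $p_{j,k}$ through

$$y_{j,k}(\lambda):=\Big[1-\frac{\lambda}{w_j\gamma_{j,k}}\Big]^+,\qquad c_{j,k}(\lambda):=w_jy_{j,k}(\lambda),\qquad p_{j,k}(\lambda):=\frac{c_{j,k}(\lambda)}{\lambda}.\tag{2}$$

The net reward is

$$\varphi_{j,k}(\lambda):=\max_{p\ge0}\{f_{j,k}(p)-\lambda p\}=w_j\chi(y_{j,k}(\lambda)),\qquad\chi(y):=-\ln(1-y)-y.\tag{3}$$

The cost lies in $[0,1]$ and is nonincreasing in $\lambda$. The net reward depends only on $\gamma_{j,k}/\lambda$, and

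$$\frac{\partial\varphi_{j,k}}{\partial\ln\gamma_{j,k}}=-\frac{\partial\varphi_{j,k}}{\partial\ln\lambda}=c_{j,k}.\tag{4}$$

It is convex in both $\lambda$ and $\ln\lambda$. Also, $\chi(y)/y$ is increasing, and $\chi(y)\le y^2$ for $y\le1/2$.

The pair $(j,k)$ is *active* at prices below its *threshold* $w_j\gamma_{j,k}$. A *winner* on subcarrier $k$ maximizes $\varphi_{j,k}(\lambda)$ over $j$. A *greedy* policy gives every subcarrier to a winner, with the power in (2).

*Notation:* For an assignment $\tau$ on a set of subcarriers, $\Phi_\tau:=\sum_k\varphi_{\tau(k),k}$ and $C_\tau:=\sum_kc_{\tau(k),k}$. Constants hidden in $\mathcal O(\cdot)$ are absolute, and $[x]^+:=\max(x,0)$.

## III. Allocation Under an Average Power Budget

In this section $\hat P=\infty$.

### A. Loss of Exclusive Assignment

The dual function is

$$D(\lambda):=\lambda\check P+\mathbb E\sum_k\max_j\varphi_{j,k}(\lambda).\tag{5}$$

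It is finite, strictly convex in $\ln\lambda$, and tends to infinity at both ends of $(0,\infty)$. Let $\lambda^*$ be its minimizer. Let $\theta:=\sup_{\boldsymbol g}\Pr\{\boldsymbol\gamma=\boldsymbol g\}$ be the largest atom of the fading law.

*Lemma 1:* It holds that $R_{\rm ts}=D(\lambda^*)$. There are two greedy policies at price $\lambda^*$ with average powers $x_-\check P$ and $x_+\check P$, where $x_-\le1\le x_+$ and $x_+-x_-\le\theta\delta/(\lambda^*\check P)$.

*Proof:* See Appendix A. ■

Either policy can be made feasible by rescaling. The loss is governed by $h(x):=x\ln x-x+1$, with $h(0)=1$.

*Lemma 2:* If a greedy policy at price $\lambda^*$ has average power $x\check P$, then a constant rescaling of its powers is feasible and earns at least $D(\lambda^*)-\lambda^*\check Ph(x)$. Moreover, for $0\le x_-\le1\le x_+$,

$$\min\{h(x_-),h(x_+)\}\le(x_+-x_-)^2/e^2.$$

*Proof:* See Appendix B. ■

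The two lemmas give the following bound. Its sharpness is proved in Section V-A.

*Theorem 1:* For $\hat P=\infty$ and every fading law satisfying oc-1),

$$0\le R_{\rm ts}-R_{\rm ex}\le\frac{\theta^2\delta^2}{e^2\lambda^*\check P}.\tag{6}$$

A greedy policy with suitable tie-breaking and one constant rescaling meets this bound. The constant $e^{-2}$ cannot be reduced for any $\theta\in(0,1]$ and $K\ge1$.

A continuous distribution has $\theta=0$, which recovers the optimality assertion of [1, Theorem 1]. Equal weights give $\delta=0$, as in [4]. The quantity $\lambda^*\check P$ is the mean weighted sum of $\mathrm{SNR}/(1+\mathrm{SNR})$ over the subcarriers at the time-sharing optimum, so it grows like $K$ at fixed SNR. Since $R_{\rm ts}\ge\lambda^*\check P$, the relative loss is then $\theta^2/K^2$ in order at most.

### B. Worst-Case Complexity

Although the loss is small, the best exclusive assignment can be hard to find.

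*Theorem 2:* Let the channel be static, with $J=2$, weights $(1/2,1)$, rational gains in $(0,7]$, and a rational budget. It is NP-hard to approximate $R_{\rm ex}$ within an additive error given in binary, and NP-hard to find an optimal assignment.

*Proof:* See Appendix C. ■

The hardness is weak, consistent with the approximation scheme in [13]. A static channel with budget $\hat P$ is precisely the problem that a capped scheduler faces in one slot.

## IV. Exact Scheduling Under a Per-Slot Cap

Now let $\hat P<\infty$, and rescale gains and powers so that $\hat P=1$. The complexity analysis uses one more assumption.

(A1) The gains are independent, and each $\ln(1+\gamma_{j,k}\hat P/K)$ has a density bounded by $\rho\ge1$.

The gains need not be identically distributed. A change of variables shows that $\ln\gamma_{j,k}$ also has a density bounded by $\rho$.

Operations are counted in the usual real-number model for computing envelopes [21]. Arithmetic, comparisons, and logarithms have unit cost. So does intersecting two curves, each affine or of the form $s+W\ln(q+N)$. Two distinct such curves meet at most twice.

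### A. Price Window and Core

For a price $\lambda_0\ge0$ on average power, consider the per-slot problem

$$\max_{\sigma,\ p_k\ge0,\ \sum_kp_k\le1}\ \sum_k\big[f_{\sigma(k),k}(p_k)-\lambda_0p_k\big].\tag{7}$$

By convex duality, its value for a fixed $\sigma$ is $G(\sigma)-\lambda_0$, where

$$G(\sigma):=\min_{\lambda\ge\lambda_0}D_\sigma(\lambda),\qquad D_\sigma(\lambda):=\lambda+\Phi_\sigma(\lambda).\tag{8}$$

The optimal powers are given by (2) at the minimizing price. Gains are taken to be positive here, and $D_\sigma(0):=\infty$.

*Proposition 1:* Suppose that oc-1) holds and $\boldsymbol\gamma$ has a joint density. There is a $\lambda_0\ge0$ for which solving (7) in every slot attains $R_{\rm ex}$. If $\check P\ge1$, then $\lambda_0=0$. Otherwise $\lambda_0$ makes the mean power, a continuous nonincreasing function of $\lambda_0$, equal to $\check P$.

*Proof:* See Appendix D. ■

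As in [1], $\lambda_0$ is found off-line by bisection. If $\lambda_0\ge K$, greedy water-filling respects the cap and solves (7). Assume from now on that $\lambda_0<K$. Let $\lambda^\circ$ minimize $D^\circ:=\max_\sigma D_\sigma$ over $(0,\infty)$.

*Lemma 3:* The price $\lambda^\circ$ is at most $K$ and can be computed in $\mathcal O(JK)$ operations. Deleting one subcarrier lowers it by an amount in $[0,1]$.

*Proof:* See Appendix E. ■

Define the *window* $[a,b]$ by

$$b:=\lfloor\max\{\lambda_0,\lambda^\circ\}\rfloor+2,\qquad a:=\max\{\lambda_0,b-4\}.\tag{9}$$

For an assignment $\tau$ on a set of subcarriers and a real number $q$, put

$$F_\tau(q):=\min_{a\le\lambda\le b}\{\lambda q+\Phi_\tau(\lambda)\}.\tag{10}$$

For $q>0$ the minimizer is unique. It is called the *price* of $\tau$ at $q$.

*Lemma 4:* If $\sigma$ maximizes $F_\sigma(1)$ over all assignments of the $K$ subcarriers, then it maximizes $G$. Its price at $q=1$ is the minimizer in (8).

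*Proof:* See Appendix F. ■

Call a subcarrier *settled* if $b\ge5$, none of its thresholds lies in the window, and its lowest-indexed winner at $a$ remains a winner throughout the window. Let $\tau_0$ give each settled subcarrier to that winner. The other subcarriers $k_1<\dots<k_m$ form the *core*.

An assignment is *admissible at stage $i$* if it extends $\tau_0$ to $k_1,\dots,k_i$. By (10), some assignment admissible at stage $m$ maximizes $F_\sigma(1)$.

### B. Scheduling Algorithm

Stage $i$ works on the interval

$$Q_i:=[0,1]\cap[\,1-5(m+1-i)/b,\ 1\,].\tag{11}$$

**Algorithm 1** Exact per-slot allocation:

1) **initialize** by computing the window, the core, and the list $\mathcal L_0:=\{\tau_0\}$.
2) **repeat** for $i=1,\dots,m$: extend each member of $\mathcal L_{i-1}$ to $k_i$ in all $J$ ways. Compute the upper envelope of the resulting functions $F_\tau$ on $Q_i$, breaking ties by a fixed order. Keep in $\mathcal L_i$ the assignments that own an interval of positive length.
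3) **output** a member of $\mathcal L_m$ with the largest $F_\sigma(1)$, and water-fill at its price.

*Proposition 2:* Algorithm 1 solves (7) for every vector of positive gains.

*Proof:* See Appendix G. ■

### C. Optimality and Expected Complexity

The window has length at most four, whereas under (A1) its position is of order $K$ for fixed $\kappa$ and $\rho$. Few subcarriers therefore change winner inside it. The lists also stay short, although the core has $J^m$ assignments.

*Theorem 3:* Under oc-1), oc-2), and (A1), running Algorithm 1 with the $\lambda_0$ of Proposition 1 attains the exact optimum of (1). For every $\lambda_0\ge0$, the expected number of operations per slot is

$$\mathcal O\big(JK+J^{12}\kappa^9\rho^{16}\big).\tag{12}$$

It is also $\mathcal O(\rho\,(JK)^7\ln2\kappa)$.

*Proof:* See Appendix H. ■

The first term of (12) is the cost of reading the channel, and the second does not depend on $K$. The other bound is polynomial even when the weights are exponentially far apart. The exponents have not been optimized, and the algorithm does not need to know $\rho$. Theorem 1 also controls what time sharing could add under a cap.

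*Corollary 1:* Under the assumptions of Theorem 3 and for $K\ge4$, it holds that $R_{\rm ts}-R_{\rm ex}\le3\kappa\rho\delta^2/K$.

*Proof:* See Appendix I. ■

## V. Examples

### A. Sharpness of Theorem 1

Take a static channel with two users, weights $(w_1,1)$, and $Kw_1<\check P<K$. Choose all gains so that $\varphi_{j,k}(1)=M$. As $M\to\infty$ we have $c_{j,k}(1)\to w_j$, so $\lambda^*=1$ for large $M$ and $R_{\rm ts}=\check P+KM$.

For an assignment of total weight $W$, and prices below all thresholds,

$$\Phi_\sigma(\lambda)=KM-W\ln\lambda+(\lambda-1)\sum_k1/\gamma_{\sigma(k),k}.$$

The last sum tends to zero. Minimizing $\lambda\check P+\Phi_\sigma(\lambda)$ shows that the loss of this assignment tends to $\check Ph(W/\check P)$.

Let $K=1$, $\check P=1/e$, and then $w_1\to0$. Since $h(0)=h(e)=1$, both assignments lose $1/e$ in the limit, which is the limit of the bound (6).

For general $\theta$ and $K$, give this state probability $\theta$, with zero gains on the other subcarriers, and set $\check P=\theta/e$. Spread the remaining probability without atoms over gains below $\epsilon$. Those states earn at most $\epsilon\check P$. As $\epsilon\to0$, the loss and the bound both approach $\theta/e$.

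The order in $K$ is also attained. In the static example, fix $w_1$ and take $\check P=Kw_1+(\lfloor K/2\rfloor+\frac12)\delta$. The limiting loss is then asymptotic to $\delta^2/(8\check P)$ as $K\to\infty$.

### B. Rayleigh and Correlated Gaussian Fading

Let $s=\gamma_{j,k}\hat P/K$ be exponential with mean $\bar s$. The density of $\ln(1+s)$ is $(1+s)e^{-s/\bar s}/\bar s\le\max\{1,1/\bar s\}$. Independent Rayleigh links with mean SNR at least 0 dB therefore satisfy (A1) with $\rho=1$, however unequal their means are.

*Corollary 2:* Let $\gamma_{j,k}\hat P/K=|u_{j,k}|^2$, where $\boldsymbol u$ is proper complex Gaussian with any mean and covariance at least $\epsilon\boldsymbol I$. Let $\mathbb E|u_{j,k}|^2\le S$, where $0<\epsilon\le1\le S$. Then Algorithm 1 attains $R_{\rm ex}$ in $\mathcal O(JK)+(J\kappa S\epsilon^{-1}\ln4K)^{\mathcal O(1)}$ expected operations per slot.

*Proof:* Optimality follows from Propositions 1 and 2. Write $\boldsymbol u=\boldsymbol v+\sqrt\epsilon\,\boldsymbol n$, with $\boldsymbol n$ standard and independent of $\boldsymbol v$. Given $\boldsymbol v$, the variables $s=|u_{j,k}|^2$ are independent and Rician. Their densities are at most $\epsilon^{-1}e^{-z^2/\epsilon}$, where $z=\sqrt s-|v_{j,k}|$.

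Since $1+s\le1+2|v_{j,k}|^2+2z^2$, (A1) holds conditionally with $\rho=1+(1+2\max|v_{j,k}|^2)/\epsilon$. Average (12) over $\boldsymbol v$, using the Gaussian bound $\mathbb E\max|v_{j,k}|^{32}=\mathcal O((S\ln2JK)^{16})$. ■

This covers a Gaussian tapped delay line plus a small independent Gaussian term on each subcarrier. It does not cover a singular covariance.

## VI. Conclusion

Under an average budget, exclusive assignment loses at most the sharp second-order amount (6). Its exact optimization is NP-hard for static channels. Under (A1), however, the exact optimum with a per-slot cap has expected complexity linear in the number of subcarriers. Singular fading covariances, individual power budgets, and minimum-rate constraints are left for further work.

## Appendix: Proofs of the Main Results

### A. Proof of Lemma 1

Suppose that users $i$ and $j$, with $w_i\le w_j$, tie at a common reward $\varphi$. Suppress the subcarrier index. If $\varphi=0$, both costs vanish. Otherwise (3) gives $y_i\ge y_j$. Since $c=\varphi y/\chi(y)$, it follows that

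$$0\le c_j-c_i\le(w_j-w_i)y_j\le\delta.$$

Let $p_k^-$ and $p_k^+$ be the least and greatest powers among the winners at $\lambda^*$. Then $p_k^+-p_k^-\le\delta/\lambda^*$. The one-sided derivatives of (5), obtained by dominated convergence, give

$$\mathbb E\sum_kp_k^-\le\check P\le\mathbb E\sum_kp_k^+.$$

Choose a Borel injection $\iota$ of the pairs $(k,\boldsymbol\gamma)$ into $[0,1]$, and define

$$\nu(A):=\mathbb E\sum_k(p_k^+-p_k^-)\mathbf 1\{\iota(k,\boldsymbol\gamma)\in A\}.$$

Every atom of $\nu$ has mass at most $\theta\delta/\lambda^*$. Choose $t$ with $\nu([0,t))\le\check P-\mathbb E\sum_kp_k^-\le\nu([0,t])$. The first policy uses $p_k^+$ when $\iota<t$, and the second when $\iota\le t$. Both use $p_k^-$ otherwise. Their average powers are as claimed.

A greedy policy of average power $x\check P$ earns $D(\lambda^*)+\lambda^*\check P(x-1)$. Time sharing between the two policies therefore earns $D(\lambda^*)$ at power $\check P$. No feasible policy earns more, because $\alpha f_{j,k}(p/\alpha)-\lambda p\le\alpha\varphi_{j,k}(\lambda)$.

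### B. Proof of Lemma 2

If $x=0$, the policy is feasible and earns $D(\lambda^*)-\lambda^*\check P$. Otherwise divide all powers by $x$. A pair with power $p$ has $y=\gamma p/(1+\gamma p)$. By concavity of the logarithm, its reward changes by

$$w\ln(1-y+y/x)\ge-wy\ln x=-\lambda^*p\ln x.$$

The mean total change is at least $-\lambda^*\check Px\ln x$, which proves the first claim.

For $L\in(0,1]$, let $z_-<1<z_+$ be the roots of $h=L$, and put $d(L):=z_+-z_-$. The second claim follows if $d(L)^2\ge e^2L$. Since $d(1)=e$, it suffices to show that $d^2/L$ is nonincreasing. Differentiation gives

$$2Ld'-d=u(z_+)-u(z_-),\qquad u(z):=z+1-\frac{2(z-1)}{\ln z}.$$

For $z=e^t$,

$$t\,[h(z)-3u(z)]=e^t(t^2-4t+6)-2t-6.$$

The right side and its first derivative vanish at zero, and its second derivative is $t^2e^t$. It is therefore nonnegative. Hence $u(z_+)\le L/3\le u(z_-)$, as required.

### C. Proof of Theorem 2

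We reduce from PARTITION, which is NP-complete [22]. Given positive integers $a_1,\dots,a_K$ with sum $A$, it asks whether some subset sums to $A/2$. Put $d_k:=a_k/(2A)\le1/2$ and

$$r_k:=e^{-d_k/2}-\sqrt{e^{-d_k}-1+d_k}\ \in(0.42,1).$$

Then $r_k^2+1-d_k=2r_ke^{-d_k/2}$. Define

$$1/\gamma_{1,k}:=r_k^2,\qquad1/\gamma_{2,k}:=2r_ke^{-d_k/2},\qquad\check P:=\tfrac14+\sum_k(1-r_k^2).$$

All gains lie in $(1/2,6)$. Substitution in (2) and (3) shows that, at $\lambda=1/2$, both users are active and tied on every subcarrier. Their powers are $1-r_k^2$ and $1-r_k^2+d_k$.

The value of an assignment is the minimum of $H_\sigma(\lambda):=\lambda\check P+\Phi_\sigma(\lambda)$. All these functions have a common value $H_0$ at $1/2$, and

$$H_\sigma'(1/2)=\frac{A-2\sum_{k:\sigma(k)=2}a_k}{4A}.$$

If a partition exists, then $R_{\rm ex}=H_0$. Otherwise $|H_\sigma'(1/2)|\in[1/(4A),1/4]$ for every $\sigma$. The derivative $H_\sigma'$ is $16K$-Lipschitz on $[1/4,3/4]$. A gradient step of size $1/(16K)$ thus gives

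$$R_{\rm ex}\le H_0-\frac1{512KA^2}.$$

Changing every gain and the budget by at most $\eta\le1/8$ changes the value of each assignment by at most $(K+8)\eta$. Rational approximations with $\mathcal O(\log 2KA)$ bits therefore preserve half of the separation. These approximations, $H_0$, and the value of any given assignment can all be computed to that accuracy in polynomial time. Both assertions follow.

### D. Proof of Proposition 1

Fix $\lambda_0>0$ and assignments with $\sigma'(k)=j\ne\sigma(k)$. The value $G(\sigma)$ does not depend on $\gamma_{j,k}$. The value $G(\sigma')$ is nondecreasing in $\gamma_{j,k}$, and strictly increases from any point at which this pair receives positive power. Given the other gains, at most one value of $\gamma_{j,k}$ therefore produces a tie with this pair powered.

Almost surely, then, every optimal assignment contains the powered pairs of every other. By strict concavity, the optimal power vector is unique.

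Let $H(\lambda_0)$ be the mean value of (7). It is convex. By uniqueness and dominated convergence it is differentiable, and $-H'$ is the mean power. The mean power is consequently continuous and nonincreasing. It is at most $K/\lambda_0$, and tends to one as $\lambda_0\to0$. The required price thus exists.

Every feasible policy earns at most $H(\lambda_0)+\lambda_0\check P$, and the proposed policy attains this value. This also holds for $\lambda_0=0$ and $\check P\ge1$.

### E. Proof of Lemma 3

Let $C^\circ(t)$ be the total cost of any greedy assignment at price $t$. By (4) and convexity in $\ln t$, it is nonincreasing, and $t-C^\circ(t)$ is a subgradient of $D^\circ$ with respect to $\ln t$. Hence

$$C^\circ(t)\ge\lambda^\circ\ \text{ for }t<\lambda^\circ,\qquad C^\circ(t)\le\lambda^\circ\ \text{ for }t>\lambda^\circ.\tag{13}$$

In particular, $\lambda^\circ\le K$. Deleting a subcarrier lowers $C^\circ$ by an amount in $[0,1]$. Applying (13) at a point between the old and new minimizers proves the deletion claim. For the empty set of subcarriers, take $\lambda^\circ=0$.

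For the computation we use the prune-and-search method of [19], [20]. Maintain a bracket containing $\lambda^\circ$ and, on each unfinished subcarrier, a set of live users that contains a winner at every price in the bracket. Finished subcarriers are summed into one expression $s_0+s_1\lambda+s_2\ln\lambda$.

Suppose that $n$ user-subcarrier pairs are live. Match the live users in twos on each subcarrier, and make a singleton group on each subcarrier with only one. This gives at least $n/3$ groups. Each group has $\mathcal O(1)$ critical prices, namely its thresholds and isolated crossings.

Selecting the median critical price in the bracket and testing the one-sided derivatives of $D^\circ$ there costs $\mathcal O(n)$. After $\mathcal O(1)$ tests, either $\lambda^\circ$ is found or half of the groups have no critical price inside the bracket. Each such group loses a dominated user or, if it is a singleton, is added to the finished expression.

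Thus $n$ falls by at least one sixth per round, and the total work is $\mathcal O(JK)$. The final expression is minimized in closed form.

### F. Proof of Lemma 4

Let $\ell_\sigma$ be the root of $C_\sigma(\lambda)=\lambda$. On any interval, $D_\sigma$ is minimized at the projection of $\ell_\sigma$. Changing one user changes $C_\sigma$ by at most one, and hence moves $\ell_\sigma$ by at most one.

Let $\sigma$ maximize $F_\sigma(1)$. We exclude two cases.

1) *Suppose that $\ell_\sigma>b$.* Put $t_0:=b-1>\lambda^\circ$, and let $\pi$ be greedy at $t_0$. By (13), $C_\pi(t_0)<b<C_\sigma(b)$. Some $k$ therefore has $c_{\pi(k),k}(t_0)<c_{\sigma(k),k}(b)$.

Switch that subcarrier to $\pi(k)$, obtaining $\sigma'$. Since $D_{\sigma'}(t_0)\ge D_\sigma(t_0)$, integrating (4) gives $D_{\sigma'}>D_\sigma$ on $(t_0,b]$. The price of $\sigma'$ lies in this interval, because $\ell_{\sigma'}>b-1$. Hence $F_{\sigma'}(1)>F_\sigma(1)$, a contradiction.

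2) *Suppose that $\ell_\sigma<a$ and $a>\lambda_0$.* Then $a=b-4$ and $t_0:=a+1<\lambda^\circ$. A greedy $\pi$ at $t_0$ has $C_\pi(t_0)>a>C_\sigma(a)$. Some $k$ therefore has $c_{\pi(k),k}(t_0)>c_{\sigma(k),k}(a)$.

Switching it gives $D_{\sigma'}>D_\sigma$ on $[a,t_0)$. This interval contains the price of $\sigma'$, which is again a contradiction.

So the projections of $\ell_\sigma$ on $[a,b]$ and on $[\lambda_0,\infty)$ agree, and $F_\sigma(1)=G(\sigma)$. For every other $\sigma'$, we have $G(\sigma')\le F_{\sigma'}(1)\le G(\sigma)$.

### G. Proof of Proposition 2

We show by induction that, for each $q\in Q_i$, the list $\mathcal L_i$ contains a maximizer of $F_\tau(q)$ over all assignments admissible at stage $i$. Pruning preserves the envelope by continuity. It therefore suffices to find a maximizer among the extensions of $\mathcal L_{i-1}$. This is immediate for $i=1$.

For $i\ge2$, let $(\tau,j)$ be a maximizer at $q$, where $j$ is the user of $k_i$. Let $\lambda$ attain the minimum in (10). Put $p:=p_{j,k_i}(\lambda)$ and $q_0:=q-p$. The first-order condition shows that $\lambda$ also attains $F_\tau(q_0)$. Hence

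$$F_{(\tau,j)}(q)=F_\tau(q_0)+f_{j,k_i}(p).$$

For every $\tilde\tau$, (3) gives

$$F_{(\tilde\tau,j)}(q)\ge F_{\tilde\tau}(q_0)+f_{j,k_i}(p).$$

Thus any maximizer at $q_0$ can replace $\tau$.

If $b\ge5$, then $p\le1/a\le5/b$. If $b\le4$, then $Q_{i-1}=[0,1]$. In both cases $[q_0]^+\in Q_{i-1}$. Finally, for $q_0<0$ we have $F_{\tilde\tau}(q_0)=bq_0+F_{\tilde\tau}(0)$, so a maximizer at zero suffices. This completes the induction, and Lemma 4 finishes the proof.

### H. Proof of Theorem 3

Optimality follows from Propositions 1 and 2. For the running time, first fix a possible value of $b$, and hence a window. For $q>0$, the minimizer in (10) is unique and continuous in $q$ and the gains. So $F_\tau$ is continuously differentiable, with

$$\frac{\partial F_\tau}{\partial q}=\lambda,\qquad\frac{\partial F_\tau}{\partial\ln\gamma_{j,k}}=c_{j,k}(\lambda)\,\mathbf 1\{\tau(k)=j\},\tag{14}$$

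where $\lambda$ is its price. A *kink* of an envelope is an interior point at which the maximizers have different prices. Put $\mu(q):=\max\{q,1/(2\kappa b)\}$.

*Property H.1:* Suppose that $F_\tau(q)=F_{\tau'}(q)$, where $q>0$ and the prices satisfy $\lambda<\lambda'$. Then

$$X:=\sum_{k:\tau'(k)\ne\tau(k)}c_{\tau'(k),k}(\lambda')\ge(\lambda'-\lambda)\mu(q).$$

*Proof:* Since $\lambda<b$ and $\lambda'>a$, the first-order conditions give $C_\tau(\lambda)\le\lambda q$ and $C_{\tau'}(\lambda')\ge\lambda'q$. Therefore

$$X\ge(\lambda'-\lambda)q+\sum_{k:\tau'(k)=\tau(k)}\big[c_{\tau(k),k}(\lambda)-c_{\tau(k),k}(\lambda')\big].$$

All bracketed terms are nonnegative, so only $q<1/(2\kappa b)$ remains. Consider two cases.

1) *A common pair $(j,k)$ is active at $\lambda'$.* Its term equals $(\lambda'-\lambda)/\gamma_{j,k}$. Also, $c_{j,k}(\lambda)\le\lambda q$ gives $q+1/\gamma_{j,k}\ge w_j/\lambda\ge1/(\kappa b)$. The claim follows.

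2) *No common pair is active at $\lambda'$.* Then $X\ge\lambda'q$. Every pair of $\tau$ has $y(\lambda)\le\kappa\lambda q\le1/2$, so $\Phi_\tau(\lambda)\le\sum wy^2\le\kappa\lambda^2q^2$. Consequently,

$$\lambda'q\le F_{\tau'}(q)=F_\tau(q)\le\lambda q+\kappa\lambda^2q^2.$$

This gives $\lambda'-\lambda\le\kappa\lambda^2q\le\kappa bX$. □

At a kink $q$, let $\tau$ be the first maximizer of lowest price $\lambda$, and $\tau'$ the first of highest price $\lambda'$. Whenever $\tau'(k)=j\ne\tau(k)$, charge the pair $(j,k)$ the amount

$$\frac{c_{j,k}(\lambda')}{(\lambda'-\lambda)\mu(q)}.$$

By Property H.1, the charges of each kink total at least one.

*Property H.2:* Fix a family of assignments on one set of subcarriers, an interval $Q\subset[0,1]$, and all gains except $\gamma_{j,k}=e^x$. Let $Y(x)$ be the total charge to $(j,k)$ from the kinks of their envelope in $Q$. Then

$$\int_{\mathbb R}Y(x)\,dx\le\int_Q\frac{dq}{\mu(q)}.$$

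*Proof:* Fix $\tau,\tau'$ with $\tau'(k)=j\ne\tau(k)$. By (14), for each $q$ at most one $x$ satisfies $F_{\tau'}(q)=F_\tau(q)$ with $c_{j,k}(\lambda')>0$. The implicit function theorem shows that these solutions form a $C^1$ graph $x=\xi(q)$ over an open set, with

$$\xi'(q)=-\frac{\lambda'-\lambda}{c_{j,k}(\lambda')}.\tag{15}$$

The charge is therefore $1/(\mu(q)|\xi'(q)|)$.

Let $A_{\tau,\tau'}$ be the Borel set of those $q\in Q$ at which this pair of assignments produces a positive charge for $x=\xi(q)$. The area formula [23] states that $\int\sum_{q\in A:\,\xi(q)=x}g(q)\,dx=\int_Ag|\xi'|\,dq$ for Borel $g\ge0$. The integrated charge of this pair is thus $\int_{A_{\tau,\tau'}}dq/\mu(q)$.

It remains to show that these sets are disjoint. Suppose that $q$ produces a positive charge at $x$. At any larger $x$, the assignment $\tau'$ strictly beats every assignment that does not give $k$ to $j$, so $q$ produces no charge there. Each $q$ thus determines at most one $x$, and hence at most one pair $(\tau,\tau')$. □

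*Property H.3:* Let $Z_i$ be the number of kinks in $Q_i$ of the envelope of all assignments admissible at stage $i$. Almost surely, $|\mathcal L_i|\le(Jm+1)(Z_i+1)$.

*Proof:* Suppose that two assignments have the same value and price at some $q>0$, but different active pairs. By (15), some $\ln\gamma_{j,k}$ is then a critical value of one of the functions $\xi$. Critical values of a $C^1$ function of one variable have measure zero, and there are finitely many choices of subcarrier sets, assignments, and pairs. The event therefore has probability zero. So does the event that a threshold equals $a$ or $b$. Exclude both.

Between consecutive kinks, the envelope is continuously differentiable and piecewise concave, and hence concave. Its slope takes each value in $(a,b)$ at most once. Indeed, an assignment with price $\lambda\in(a,b)$ must have $q=C_\tau(\lambda)/\lambda$, so the slope cannot equal $\lambda$ on an interval.

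Cut $Q_i$ at the kinks and wherever the slope equals a threshold. At most $Jm$ thresholds lie in the window, so at most $(Jm+1)(Z_i+1)$ open segments result.

At a point of a segment, all maximizers have the same price and the same active pairs, and that price is not a threshold. Their functions $\Phi_\tau$ agree near this price, so their functions $F_\tau$ agree near the point. The set of maximizers is therefore constant on the segment. By Appendix G and the fixed tie-breaking order, one assignment owns the whole segment. □

We next bound the work for a given channel. The window and core take $\mathcal O(JK)$ operations, and the settled subcarriers contribute a single expression $s_0+s_1\lambda+s_2\ln\lambda$ on the window. Each $F_\tau$ consists of at most $m+3$ affine or logarithmic arcs and is built in $\mathcal O(m^2)$ operations.

The upper envelope of $n$ arcs that cross pairwise at most twice can be computed in $\mathcal O(n\log^2n)$ operations [21]. At stage $i$, we have $n\le J|\mathcal L_{i-1}|(m+3)$ and $\log n=\mathcal O(Jm)$. The stage thus costs $\mathcal O(|\mathcal L_{i-1}|(Jm)^3)$. With $Z:=\sum_iZ_i$, the total work is almost surely

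$$\mathcal O\big(JK+J^4m^5+J^4m^4Z\big).\tag{16}$$

From now on, $B$ denotes the random integer selected in (9). For each fixed integer $b$ with $\lambda_0+1<b\le K+2$, define the core $\mathcal K_b$, its size $m_b$, and the kink count $Z^{(b)}$ as if $b$ had been selected. Membership of $k$ in $\mathcal K_b$ depends only on the gains of subcarrier $k$.

*Property H.4:* It holds that $\Pr\{k\in\mathcal K_b\}\le40J\rho/b$. For $r\ge8\rho$,

$$\Pr\{K/\lambda^\circ>\kappa r\}\le(8\rho/r)^{K/2}.\tag{17}$$

*Proof:* The first bound is trivial for $b\le4$. For $b\ge5$, put $\omega:=\ln(b/a)\le20/b$. Each threshold lies in the window with probability at most $\rho\omega$.

If user $j$ wins at $a$ with gain $g$, then it wins throughout the window with any gain at least $gb/a$. This follows because $\varphi_{j,k}$ depends only on the ratio of gain to price, and the other rewards are nonincreasing in the price. Given the other gains, the values of $\ln\gamma_{j,k}$ for which $j$ wins at $a$ but not throughout have diameter at most $\omega$. A union bound gives $2J\rho\omega$.

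For (17), let $t:=K/(\kappa r)$ and suppose that $\lambda^\circ<t$. If $\gamma_{1,k}\ge2\kappa t$, then the winner on $k$ at price $t$ has reward $\varphi\ge\chi(1/2)/\kappa$. Its cost is at least $1/(2\kappa)$. This is clear if its $y$ is at least $1/2$, and otherwise follows from $c=\varphi y/\chi(y)$.

By (13), at most $2\kappa t\le K/2$ subcarriers are of this kind. Hence at least $K/2$ have $\gamma_{1,k}<2K/r$. These events are independent and each has probability at most $2\rho/r$. A union bound gives $2^K(2\rho/r)^{K/2}$, which is (17). □

For a set $T$ of subcarriers, let $B_T$ be the value of $B$ after deleting $T$. It is independent of the gains on $T$, and Lemma 3 gives $|B-B_T|\le|T|$. Define

$$I_b(m):=\int_{[1-5m/b]^+}^1\frac{dq}{\mu(q)}.$$

Fix $(j,k)$ and condition on all other gains. The pair can be charged only when $k\in\mathcal K_b$. For all values of $\gamma_{j,k}$ with this property, the core is the same and has size $\tilde m:=1+|\mathcal K_b\setminus\{k\}|\le m_b+1$. The admissible families and the intervals $Q_i$ are also the same.

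Moreover, $B=b$ implies $|B_{\{k\}}-b|\le1$. The latter event does not involve $\gamma_{j,k}$, and it implies $|B-b|\le2$. Apply Property H.2 at each of the $\tilde m$ stages, use the density bound $\rho$, and sum over $(j,k)$. The result is

$$\mathbb E\big[\mathbf 1\{B=b\}m_b^4Z^{(b)}\big]\le\rho JK\,\mathbb E\big[\mathbf 1\{|B-b|\le2\}(m_b+1)^5I_b(m_b+1)\big].\tag{18}$$

Always, $m_b\le K$ and $I_b\le1+\ln(6\kappa K)$. Summing (18) over $b$ and using (16) proves the bound $\mathcal O(\rho(JK)^7\ln2\kappa)$.

To prove (12), note that $I_b(m)\le200\kappa m^2/b$. If $b\ge10m$, the integrand is at most two on an interval of length $5m/b$. If $b<10m$, then $I_b(m)\le2\kappa b\le200\kappa m^2/b$. Since $K/b\ge1/3$, (16) and (18) bound the expected work beyond $\mathcal O(JK)$ by a constant times

$$J^4\kappa\sum_b\frac{J\rho K}{b}\,\mathbb E\big[\mathbf 1\{|B-b|\le2\}(m_b+1)^7\big].\tag{19}$$

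Now $(m_b+1)^7=\mathcal O\big(\sum_{|T|\le7}\mathbf 1\{T\subset\mathcal K_b\}\big)$. For $|T|\le7$, independence and Property H.4 give

$$\begin{aligned}\Pr\{|B-b|\le2,\ T\subset\mathcal K_b\}&\le\Pr\{|B_T-b|\le9\}\,(40J\rho/b)^{|T|}\\&\le\Pr\{|B-b|\le16\}\,(40J\rho/b)^{|T|}.\end{aligned}$$

At most 33 values of $b$ satisfy $|B-b|\le16$, and each has $1/b\le9/B$. Thus (19) is

$$\mathcal O\big(J^4\kappa\,\mathbb E(1+J\rho K/B)^8\big).$$

If $K\ge18$, then $B>\lambda^\circ$ and (17) give $\mathbb E(K/B)^8=\mathcal O((\kappa\rho)^8)$. If $K<18$, the same holds because $B\ge2$. This proves (12).

### I. Proof of Corollary 1

Appendix D and weak duality give, respectively,

$$R_{\rm ex}=\lambda_0(\check P-1)+\mathbb E\max_\sigma G(\sigma),\qquad R_{\rm ts}\le\lambda_0(\check P-1)+\mathbb E\min_{\lambda\ge\lambda_0}D^\circ(\lambda).$$

If $\lambda^\circ\le\lambda_0$, the greedy assignment of least power at $\lambda_0$ respects the cap, and the two integrands agree. Otherwise, apply Theorem 1 to the static channel $\boldsymbol\gamma$ with unit budget. Since $G(\sigma)\ge\min_{\lambda>0}D_\sigma(\lambda)$, the integrands differ by at most $\delta^2/(e^2\lambda^\circ)$.

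For $K\ge4$, integrating (17) gives $\mathbb E[1/\lambda^\circ]\le16\kappa\rho/K$. The claim follows from $16/e^2<3$.
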